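# A Short Proof of the Regret Bound of Federated UCBVI

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the regret bound of Labbi, Tiapkin, Mancini, Mangold and Moulines for the Fed-UCBVI algorithm. With $M$ agents, $T$ episodes of length $H$, $S$ states and $A$ actions, the regret is $\tilde O(\sqrt{H^3SAT/M}+H^3S^2A)$ plus a term proportional to the heterogeneity of the agents. The proof rests on a one-step inequality for a potential, in which the empirical variance cancels. Its only external ingredient is Ville's inequality. It also shows that the original mixture assumption can be weakened to closeness in total variation, and that the heterogeneity term needs no logarithmic factor.

## 1 INTRODUCTION

In federated reinforcement learning, several agents explore similar environments and learn one policy through occasional exchanges with a server. Labbi et al. (2025) adapted UCBVI (Azar et al., 2017) to this setting. Their main result (Theorem 4.1 there) is that, with probability at least $1-\delta$, the regret per agent of the resulting algorithm, Fed-UCBVI, satisfies

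$$
\mathfrak R(T)=\tilde O\Big(\sqrt{H^3SAT/M}+H^3S^2A\Big)+\tilde O\big(TH(H\varepsilon_{\mathsf p}+\varepsilon_{\mathsf r})\big).\tag{1}
$$

Here $\varepsilon_{\mathsf p}$ and $\varepsilon_{\mathsf r}$ measure the heterogeneity of the transitions and the rewards.

Two difficulties make their proof long. First, the pooled samples come from different kernels in random proportions, so the authors couple them to virtual samples from a common kernel. Second, the bonus contains an empirical variance. They transfer it between several kernels and value functions until the law of total variance applies, and then solve a quadratic inequality for the regret. We avoid both constructions (Table 1).

**Table 1: Ingredients of the two proofs.**

| | Labbi et al. (2025) | This paper |
|---|---|---|
| Assumption on the kernels | Common mixture component | Closeness in total variation |
| Coupling and virtual kernel | Used | Not used |
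| Concentration events | Six | Three |
| Imported deviation bounds | KL deviation, empirical Bernstein, martingale Bernstein, Azuma–Hoeffding | Ville |
| Optimism | Up to a heterogeneity shift | Exact |
| Sum of the variance bonuses | Variance transfers, law of total variance, Cauchy–Schwarz, quadratic inequality | One-step cancellation |
| Delay between synchronizations | Concentration of occupancy counts | Deterministic |

Our contributions are the following.

- We compare the algorithm with a *worst-agent* value function $V$. Every sample is biased upward relative to $V$, whichever agent produced it. The estimates $\hat V$ are therefore exactly optimistic, and no coupling is needed.
- We study the potential $\hat V-V+\lambda\hat V^2$ under the *empirical* kernel, where the square absorbs the bonus by algebra alone. We then change measure once, on the whole potential. No variance under a true kernel appears in the proof.
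- We obtain (1) with explicit constants under a weaker assumption. We also show that the confidence constant printed in the original bonus must be enlarged for extremely large $T$, and that a $\log\log(MT)$ term suffices.

Section 2 reviews related work and Section 3 describes the setting. Section 4 recalls the algorithm and states the theorem. Appendices A to C contain the whole proof. Appendix D concerns only the confidence constant.

## 2 RELATED WORK

**Reinforcement Learning.** The usual analysis of Bernstein bonuses goes back to Azar et al. (2017); see Drago et al. (2025) for a refinement and Zamir et al. (2026, Section 3.2) for a recent summary. It passes to true variances, applies Cauchy–Schwarz and bounds the total variance. From this analysis we keep the recursion with factor $1+1/H$. Our optimism step is a form of the monotonicity argument of Zhang, Ji and Du (2021). We derive it from the triangle inequality for standard deviations, as used by Zanette and Brunskill (2019).

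The closest technique is that of Lee and Oh (2025). They separate variances from inverse counts with a free parameter and, like Zhang, Ji and Du (2021), control variances by telescoping squared values. We borrow both ideas. Their analysis treats one agent and a bonus of the form $c/N$, works with true variances, and gives approximate optimism. It does not cover Fed-UCBVI. Our simplification is to telescope before leaving the empirical model.

**Federated Reinforcement Learning.** The proof of Labbi et al. (2025) is the only earlier proof of (1) that we know. Zhang and Wang (2021) pool samples from MDPs that are close in $\ell_1$, with communication after every episode and a bonus that depends on the dissimilarity. Woo et al. (2026) obtain the same leading term for agents with different rewards and one shared kernel, also communicating after every episode. Liang et al. (2026) study linear function approximation.

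**Other Tools.** The worst-agent value is a robust dynamic program in the sense of Iyengar (2005) and Nilim and El Ghaoui (2005), which we use only as a comparator. Lemma B.1 is standard. Its elementary inequality appears in Cesa-Bianchi et al. (2007), and Howard et al. (2021) derive empirical Bernstein bounds from similar supermartingales and a geometric grid.

## 3 SETTING

### 3.1 Federated Reinforcement Learning

**Policy and Value Functions.** The $M$ agents share a state space $\mathcal S$ of size $S$, an action space of size $A$ and a horizon $H$. At step $h$, agent $i$ has an unknown kernel $P^i_h$ and an unknown deterministic reward $r^i_h(s,a)\in[0,1]$. We write $V^{i,\pi}_h$ for its value under a policy $\pi$ and $V^{i,\star}_h$ for its optimal value. The expectation of $f$ under $P$ is written $Pf$.

**Learning Protocol.** In episode $t\in[T]$, all agents follow a deterministic policy $\pi_t$. The initial states $s^i_{t,1}$ may depend on earlier episodes. Given these states and the past, the trajectories $(s^i_{t,h},a^i_{t,h})_h$ are independent across agents. Communication takes place between episodes.

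**Federated Regret.** The quantity to be bounded is

$$
\mathfrak R(T):=\max_\pi\frac1M\sum_{t=1}^T\sum_{i=1}^M\big(V_1^{i,\pi}-V_1^{i,\pi_t}\big)(s^i_{t,1}).
$$

### 3.2 Environmental Heterogeneity

We assume the following for all agents $i,j$ and all triplets $(s,a,h)$.

**A-1.** *For every $E\subseteq\mathcal S$, $\;|P^i_h(E|s,a)-P^j_h(E|s,a)|\le\varepsilon_{\mathsf p}$.*

**A-2.** *$|r^i_h(s,a)-r^j_h(s,a)|\le\varepsilon_{\mathsf r}$.*

Labbi et al. (2025) assume A-2 and a decomposition $P^i_h=(1-\varepsilon_{\mathsf p})P^{\mathsf c}_h+\varepsilon_{\mathsf p}P^{\mathsf{ind},i}_h$ into common and individual kernels. This implies A-1 with the same $\varepsilon_{\mathsf p}$. Integrating A-1 over level sets gives $|P^i_hf-P^j_hf|\le H\varepsilon_{\mathsf p}$ for every $f:\mathcal S\to[0,H]$.

## 4 FED-UCBVI ALGORITHM

We recall the algorithm of Labbi et al. (2025), indexing all quantities by episode.

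**Data Collection.** Episodes are grouped into rounds, during which the policy is fixed. Let $n^i_{t,h}(s,a)$ count the visits of agent $i$ to $(s,a,h)$ before the round containing episode $t$. Put $N_{t,h}:=\sum_in^i_{t,h}$.

**Synchronization.** For a given triplet, let $m^i$ count the visits of agent $i$ during the current round. The round ends after an episode if, for some agent and triplet,

$$
\big(N\le\nu\ \text{ and }\ m^i>n^i\big)\qquad\text{or}\qquad\big(N>\nu\ \text{ and }\ N+Mm^i>2N\big).
$$

The value of the threshold $\nu$ plays no role below. Before any episode, either $m^i\le n^i$ for all $i$, or $m^i\le N/M$ for all $i$. In both cases $\sum_im^i\le N$. The episode adds at most $M$ visits, so

$$
\#\{\text{visits of all agents to }(s,a,h)\text{ in episodes }1,\dots,t\}\le2N_{t,h}(s,a)+M.\tag{2}
$$

This is all we use about the schedule, and it remains true if rounds end earlier.

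**Policy Update.** Let $\hat P_{t,h}(\cdot|s,a)$ be the empirical law of the $N=N_{t,h}(s,a)$ pooled transitions, and let $\hat r_{t,h}:=\sum_i(n^i_{t,h}/N)\,r^i_h$. The server averages the local backups with weights $n^i_{t,h}/N$. Starting from $\hat V_{t,H+1}=0$, it thus computes

$$
\hat Q_{t,h}=\min\big\{H,\ \hat r_{t,h}+\hat P_{t,h}\hat V_{t,h+1}+b_{t,h}\big\},\qquad \hat V_{t,h}(s)=\max_a\hat Q_{t,h}(s,a),\tag{3}
$$

with $\hat Q_{t,h}(s,a)=H$ when $N\le1$. The policy $\pi_t$ is greedy for $\hat Q_t$. For $N\ge2$ the bonus is

$$
b_{t,h}=\sqrt{\frac{8\beta\operatorname{Var}_{\hat P_{t,h}}(\hat V_{t,h+1})}{N}}+\frac{28\beta H+11\beta^{\mathsf c}(N)}{N},\qquad \beta^{\mathsf c}(n):=\log\frac{6SAH}{\delta}+\log\big(6e(2n+1)\big).
$$

**Confidence Constant.** We allow any

$$
\beta\ge\max\big\{\log(12SAH/\delta),\ 2\log\log(eMT)\big\}.\tag{4}
$$

Labbi et al. print $\beta=\log(12SAH/\delta)$. This satisfies (4) whenever $\log(eMT)\le\sqrt{12SAH/\delta}$, for example up to $MT=e^{121}$ when $S=A=H=5$ and $\delta=0.1$. Their proof takes a union bound over sample sizes, which calls for $\beta=\log(12SAHMT/\delta)$. That value always satisfies (4). Some dependence on $T$ is necessary: by Lemma D.1, (1) fails as $T\to\infty$ if $\beta$ stays fixed.

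**Regret Bound.** Put $L:=\max\{\beta,\beta^{\mathsf c}(MT)\}$.

**Theorem 4.1.** *Let $\delta\in(0,1)$, and assume A-1, A-2 and (4). With probability at least $1-\delta$, Fed-UCBVI satisfies*

$$
\mathfrak R(T)\le210\,L\sqrt{\frac{H^3SAT}{M}}+5700\,L^2\,\frac{H^3S^2A}{M}+23\,H^2SA+68\,TH(H\varepsilon_{\mathsf p}+\varepsilon_{\mathsf r}).
$$

For the choices of $\beta$ above, $L=O(\log(2SAHMT/\delta))$, so the theorem contains (1).

*Sketch of the proof.* Define the worst-agent values by $V_{H+1}:=0$ and

$$
Q_h(s,a):=\min_ir^i_h(s,a)+\min_iP^i_hV_{h+1}(s,a),\qquad V_h(s):=\max_aQ_h(s,a).\tag{5}
$$

**Step 1: Concentration.** One martingale inequality controls $\hat PV$. It also shows that $\hat P\le(1+1/H)P^i$ up to a small additive error.

**Step 2: Optimism.** The minima in (5) give the bias of every sample the same sign, which yields $\hat V\ge V$.

**Step 3: Bounding the regret.** We bound the bonus by $\lambda\operatorname{Var}_{\hat P}(\hat V)$ plus a multiple of $1/N$. The increment of $\lambda\hat V^2$ cancels this variance at a cost of order $\lambda H$ per step. Only a harmonic sum remains, and the choice of $\lambda$ balances the two contributions. ∎

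## 5 CONCLUSION

The regret bound of Fed-UCBVI follows from one martingale inequality, one potential and the deterministic estimate (2). The mixture structure of the kernels is not needed. The communication bound of Labbi et al. (2025) is a separate statement, which we neither use nor revisit.

# Supplementary Materials

## A NOTATION

The functions $V_h$ and $Q_h$ of (5) are deterministic, with values in $[0,H]$. Put

$$
\Delta_h(s,a):=V_h(s)-Q_h(s,a)\ge0,\qquad \eta:=H\varepsilon_{\mathsf p}+\varepsilon_{\mathsf r}.
$$

When $(t,s,a,h)$ is fixed, we write $N,\hat r,\hat P,P^i,b$ without these indices. We let $\sigma(f)$ be the standard deviation of $f$ under $\hat P$, and set

$$
\alpha:=\sqrt{8\beta/N},\qquad w:=\alpha\,\sigma(V_{h+1})+6\beta H/N .
$$

The bonus is then $b=\alpha\,\sigma(\hat V_{t,h+1})+c/N$, where $28\beta H\le c\le39HL$.

Fix a constant $\lambda\in(0,1/H]$, to be chosen at the end. Define the costs

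$$
B:=\frac{32L}{\lambda}+222H^2SL,\qquad u_{t,h}(s,a):=\min\Big\{2H,\frac{B}{N_{t,h}(s,a)}\Big\},\qquad U^i_t:=\sum_{h=1}^Hu_{t,h}(s^i_{t,h},a^i_{t,h}),
$$

with $B/0=\infty$. Finally, $\mathbb E^i_t$ is the expectation over the trajectory of agent $i$ in episode $t$, given the earlier episodes and the initial states.

## B CONCENTRATION EVENTS

**Lemma B.1.** *Let $X_j\ge-1/2$ be bounded random variables adapted to a filtration $(\mathcal F_j)$, and let $z>0$. With probability at least $1-e^{-z}$, for all $n$,*

$$
\sum_{j\le n}(X_j-X_j^2)\le\sum_{j\le n}\mathbb E[X_j|\mathcal F_{j-1}]+z.
$$

*Proof.* The derivative of $\log(1+x)-x+x^2$ is $x(1+2x)/(1+x)$, so $e^{x-x^2}\le1+x$ for $x\ge-1/2$. Hence $\mathbb E[e^{X_j-X_j^2}|\mathcal F_{j-1}]\le e^{\mathbb E[X_j|\mathcal F_{j-1}]}$. Therefore $\exp\sum_{j\le n}(X_j-X_j^2-\mathbb E[X_j|\mathcal F_{j-1}])$ is a nonnegative supermartingale started at $1$. By the inequality of Ville (1939), such a process ever reaches $e^z$ with probability at most $e^{-z}$. ∎

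Let $\mathcal G$ be the event on which the following three statements hold. The first two are required for all $(t,s,a,h)$ with $N\ge1$, all agents $i$ and all $f:\mathcal S\to[0,2H]$.

$$
Q_h(s,a)-w\ \le\ \hat r+\hat PV_{h+1}\ \le\ Q_h(s,a)+w+\eta,\tag{E1}
$$

$$
\hat Pf\le\Big(1+\frac1H\Big)\Big(P^if+2H\varepsilon_{\mathsf p}+\frac{16H^2S\beta}{N}\Big),\tag{E2}
$$

$$
\sum_{t,i}\mathbb E^i_tU^i_t\le\frac32\sum_{t,i}U^i_t+4H^2\beta.\tag{E3}
$$

**Lemma B.2.** *$\mathbb P(\mathcal G)\ge1-\delta$.*

*Proof.* Order the trajectories $j=(t,i)$ lexicographically. Fix $(s,a,h)$, a function $f:\mathcal S\to[0,1]$ and a number $k\ge1$, and put $\mu:=\max_iP^if$. Consider

$$
X_j:=\mathbf 1\{(s^i_{t,h},a^i_{t,h})=(s,a)\}\ \frac{f(s^i_{t,h+1})-\mu}{k+1}\ \ge-\frac12 .
$$

Given the earlier trajectories and trajectory $j$ up to its action at step $h$, the mean of $X_j$ is nonpositive. Apply Lemma B.1, and let $n$ be the last trajectory before the current round. With $d:=\hat Pf-\mu$, the conclusion reads

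$$
(k+1)d-d^2-\sigma(f)^2\le(k+1)^2z/N .
$$

We have $(k+1)^2/k\le k+3$, and $d^2\le d$ when $d\ge0$. So, with probability at least $1-e^{-z}$, for all $t$ with $N\ge1$,

$$
\hat Pf-\max_iP^if\le\frac{\sigma(f)^2}{k}+\frac{(k+3)z}{N}.\tag{6}
$$

**Event (E1).** Use (6) with $z=3\beta/2$, for $f=V_{h+1}/H$ and $f=1-V_{h+1}/H$, and for every power of three $k\in[1,MT]$. By (4), there are at most $\log(eMT)\le e^{\beta/2}$ such powers.

Put $x:=\sigma(f)\sqrt{N/z}$, and note that $\sqrt3x\le MT$. Take the largest power of three $k\le\max\{1,\sqrt3x\}$. Either $x/\sqrt3\le k\le\sqrt3x$, or $k=1$ and $x<1$. In both cases $x^2/k+k\le4x/\sqrt3+1$. The right side of (6) is therefore

$$
\frac zN\Big(\frac{x^2}{k}+k+3\Big)\le\frac zN\Big(\frac{4x}{\sqrt3}+4\Big)=\alpha\,\sigma(f)+\frac{6\beta}{N}=\frac wH .
$$

Thus $\min_iP^iV_{h+1}-w\le\hat PV_{h+1}\le\max_iP^iV_{h+1}+w$. Since $\hat r$ is an average of the agents' rewards, (E1) follows from A-1 and A-2.

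**Event (E2).** Use (6) with $z=S+\beta$ and $k=H+1$, for every indicator $f=\mathbf 1_E$. We have $\sigma(f)^2\le\hat P(E)$. Also $(H+4)(S+\beta)\le8HS\beta$, because $\beta\ge2$. Rearranging and using A-1 gives

$$
\hat P(E)\le(1+1/H)\big(P^i(E)+\varepsilon_{\mathsf p}+8HS\beta/N\big).
$$

For $f:\mathcal S\to[0,2H]$, take $E=\{f>y\}$ and integrate over $y\in[0,2H]$.

**Event (E3).** Apply Lemma B.1 with $z=\beta$ to $X_j=-U^i_t/(4H^2)\in[-1/2,0]$, now conditioning on the earlier trajectories and the initial states. Then use $X_j-X_j^2\ge\frac32X_j$.

The total failure probability is at most $SAH\,(2e^{-\beta}+2^Se^{-S-\beta})+e^{-\beta}\le4SAHe^{-\beta}\le\delta$. ∎

## C REGRET ANALYSIS

From now on we work on $\mathcal G$, and the argument is deterministic. In the next two lemmas we fix an episode and omit its index $t$.

### C.1 Optimism

**Lemma C.1.** *For all $h$, $D_h:=\hat V_h-V_h\ge0$. Moreover, for every $(s,a,h)$ with $N\ge2$,*

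$$
w\le b+\frac{\hat PD_{h+1}}{H}+\frac{2\beta H^2}{N}.\tag{7}
$$

*Proof.* We use backward induction, starting from $D_{H+1}=0$. Suppose that $D_{h+1}\ge0$, and let $N\ge2$. Since $D_{h+1}\le H$, we have $\sigma(D_{h+1})^2\le H\hat PD_{h+1}$. The triangle inequality and AM–GM give, for any $\theta>0$,

$$
\alpha\,\sigma(V_{h+1})\le\alpha\,\sigma(\hat V_{h+1})+\theta\,\hat PD_{h+1}+\frac{2\beta H}{\theta N}.
$$

The choice $\theta=1/H$ gives (7). The choice $\theta=1$ gives $w\le b+\hat PD_{h+1}$, so by (E1),

$$
\hat r+\hat P\hat V_{h+1}+b\ \ge\ Q_h(s,a)-w+\hat PD_{h+1}+b\ \ge\ Q_h(s,a).
$$

Since $Q_h\le H$, we get $\hat Q_h\ge Q_h$, including when the backup is clipped or $N\le1$. Hence $D_h\ge0$. ∎

### C.2 Regret decomposition

Define the potential $\Phi_h:=D_h+\lambda\hat V_h^2$. It takes values in $[0,2H]$, and $\Phi_{H+1}=0$. Put $\rho:=(1+1/H)^2$.

**Lemma C.2.** *For all $i,h,s$, and $a=\pi_h(s)$,*

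$$
\Delta_h(s,a)+\Phi_h(s)\le\rho\,P^i\Phi_{h+1}+2\lambda H+9\eta+u_h(s,a).\tag{8}
$$

*Proof.* The left side equals $\hat V_h(s)-Q_h(s,a)+\lambda\hat V_h(s)^2$, which is at most $2H$. We may therefore assume $u_h(s,a)=B/N<2H$, which forces $N\ge2$. Since $a$ is greedy, (3) gives

$$
\hat V_h(s)\le\hat r+\hat P\hat V_{h+1}+b.\tag{9}
$$

**Linear part.** Combining (9), (E1) and (7),

$$
\hat V_h(s)-Q_h(s,a)\le\Big(1+\frac1H\Big)\hat PD_{h+1}+2b+\eta+\frac{2\beta H^2}{N}.\tag{10}
$$

**Quadratic part.** Both $\hat V_h(s)$ and $\hat P\hat V_{h+1}$ lie in $[0,H]$. So (9) implies $\hat V_h(s)^2-(\hat P\hat V_{h+1})^2\le2H(1+b)$, that is,

$$
\sigma(\hat V_{h+1})^2\le\hat P(\hat V_{h+1}^2)-\hat V_h(s)^2+2H(1+b).
$$

By AM–GM, $4b\le\lambda\,\sigma(\hat V_{h+1})^2+4\alpha^2/\lambda+4c/N$. Substituting the last display and using $2\lambda Hb\le2b$, we obtain

$$
2b+\lambda\hat V_h(s)^2\le\lambda\hat P(\hat V_{h+1}^2)+2\lambda H+\frac{32\beta/\lambda+4c}{N}.\tag{11}
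$$

**Change of measure.** Add (10) and (11). The bonus cancels, leaving

$$
\Delta_h(s,a)+\Phi_h(s)\le\Big(1+\frac1H\Big)\hat P\Phi_{h+1}+2\lambda H+\eta+\frac{32\beta/\lambda+4c+2\beta H^2}{N}.
$$

By (E2) and $\rho\le4$, the first term on the right is at most $\rho P^i\Phi_{h+1}+8\eta+64H^2S\beta/N$. Finally, $4c+2\beta H^2+64H^2S\beta\le222H^2SL$, which gives (8). ∎

### C.3 Proof of Theorem 4.1

**One episode.** By (5), A-1 and A-2, every agent satisfies

$$
Q_h\le r^i_h+P^i_hV_{h+1}\le Q_h+\eta .
$$

By backward induction, the right inequality gives $V^{i,\star}_1\le V_1+H\eta$. Summing the left inequality along a trajectory gives

$$
(V_1-V^{i,\pi_t}_1)(s^i_{t,1})\le\mathbb E^i_t\sum_{h=1}^H\Delta_h(s^i_{t,h},a^i_{t,h}).
$$

Inequality (8) holds at every state, and the functions in it are fixed before the episode. Multiply it by $\rho^{h-1}\in[1,e^2]$, take $\mathbb E^i_t$ and sum over $h$. The potential telescopes. Since $\Delta_h\ge0$, $\Phi_1\ge0$ and $\Phi_{H+1}=0$,

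$$
(V^{i,\star}_1-V^{i,\pi_t}_1)(s^i_{t,1})\le H\eta+e^2\big(2\lambda H^2+9H\eta+\mathbb E^i_tU^i_t\big).\tag{12}
$$

**Summing the costs.** By (2), the $j$-th visit to a triplet has $N\ge(j-M)/2$. The visits to one triplet therefore cost at most $2HM+\sum_{m=1}^{MT}2B/m\le2HM+2BL$. There are $SAH$ triplets, so (E3) gives

$$
\sum_{t,i}\mathbb E^i_tU^i_t\le3SAH(HM+BL)+4H^2L .
$$

Sum (12) over $t$ and $i$, divide by $M$, and insert the value of $B$:

$$
\mathfrak R(T)\le(1+9e^2)TH\eta+e^2\Big(2\lambda H^2T+\frac{96\,HSAL^2}{\lambda M}+\frac{670\,H^3S^2AL^2}{M}+3H^2SA\Big).
$$

**Choice of $\lambda$.** Take $1/\lambda=H+\frac1{7L}\sqrt{HMT/(SA)}$. The first two terms in the parentheses then sum to at most $28L\sqrt{H^3SAT/M}+96H^2SAL^2/M$. The theorem follows from $e^2<7.4$. ∎

## D A LOWER BOUND FOR A FIXED CONFIDENCE CONSTANT

This appendix is not used in the proof of Theorem 4.1. It explains why (4) must involve $T$.

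**Lemma D.1.** *Fix $S,A,H\ge2$, $\delta\in(0,1)$ and $\beta>0$, and let $M=1$. There are an MDP and constants $\gamma,m_1>0$ such that, with probability greater than $\delta$, $\mathfrak R(T)\ge\gamma(T-2m_1)$ for all $T$.*

*Proof.* For $M=1$ the two synchronization rules coincide, so the run does not depend on $T$.

Only states $0$ and $1$ are reachable. The agent stays in state $0$, with no reward, until step $H-1$. At that step, one action $a_0$ pays nothing and moves to $0$ or $1$ according to a fair coin. Every other action pays $1/2-\gamma$ and stays in $0$. At step $H$ the reward equals the state. Each episode that avoids $a_0$ at step $H-1$ has regret $\gamma$.

Let $p_n$ be the mean of the first $n$ coins. Suppose that $(0,a_0,H-1)$ has count $n$ and that $p_n\in[1/3,2/3]$. In each state $x\in\{0,1\}$, some action has then been played $j\ge n/(3A)$ times at step $H$. At its $j$-th play it was greedy and, by (2), had count at least $(j-1)/2$. Since $\hat V_H(x)$ is nonincreasing in time, $\hat V_H(x)\le x+O(\log n/n)$. The bonus at step $H-1$ is $O(n^{-1/2})$. Hence there are $C,m_0>0$, independent of $\gamma$, such that

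$$
\hat Q_{H-1}(0,a_0)\le p_n+C/\sqrt n\qquad\text{whenever }n\ge m_0\text{ and }p_n\in[1/3,2/3].
$$

Let $E_m$ be the event that $1/3\le p_n\le1/2-2C/\sqrt m$ for all $n\in[m,2m]$. We use two classical facts (Durrett, 2019).

- By Donsker's theorem, the walk $n(2p_n-1)$, rescaled by $m$ in time and $\sqrt m$ in space, converges in law to Brownian motion. The latter stays in $(-9C,-8C)$ throughout $[1,2]$ with positive probability, so $\liminf_m\mathbb P(E_m)>0$.
- By the Hewitt–Savage law, an event invariant under finite permutations of the coins has probability $0$ or $1$. So, almost surely, infinitely many $E_m$ occur.

Choose $m_1$ with $\mathbb P(\bigcup_{m_0\le m\le m_1}E_m)>\delta$, and take $0<\gamma<\min\{1/2,C/\sqrt{m_1}\}$. On such an $E_m$, suppose that $a_0$ is played for the $2m$-th time at step $H-1$. By (2), its count then lies in $[m,2m]$, so its estimate is at most $1/2-C/\sqrt m<1/2-\gamma$. Every other action has an estimate of at least $1/2-\gamma$, which contradicts greediness. Thus $a_0$ is played fewer than $2m_1$ times at that step. ∎
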